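# Tight Mistake Bounds for Linear Machines with at Least Logarithmically Many Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the mistake bound of Committee for linear machines can be improved. With $k$ classes, $m$ attributes, nonnegative target weights of total one, and margin $\delta$, that bound is $2\ln(mk)/\delta^2$. We show that the optimal bound is

$$\Theta\!\left(D\ln\Big(1+\frac{\sqrt m}{D\delta}\Big)\right),\qquad D=\min(km,\,1/\delta^2),$$

provided $\delta\le 1/C$ and $m\ge C\ln\min(k,1/\delta)$ for an absolute constant $C$. The upper bound needs neither condition. For $1/(k\delta)^2\le m\le 1/\delta^2$ the formula is of order $\sqrt m/\delta$, and a randomized polynomial time algorithm achieves it. Under similar conditions, we also find the optimal bound when each class has its own budget of signed weight. It is a sum of two-class bounds, and one algorithm attains it without knowing the budgets.

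## 1 Introduction

In this paper, we give matching upper and lower bounds for learning linear machines in the on-line mistake-bounded model. A linear machine has one linear function of $m$ attributes in $[0,1]$ for each of $k$ classes, and it selects the class with the largest value. On each trial the learner sees the attributes, guesses the class, and is then told the answer.

Mesterharm [Mes99] solves this problem by turning the attributes into $mk$ sub-experts and running Committee, a multi-class relative of Winnow. If the target weights are nonnegative and sum to one, and the correct class always wins by at least $\delta$, then Committee makes at most $2\ln(mk)/\delta^2$ mistakes. We show that, up to absolute constants, the best possible bound is as follows.

| Number of attributes | Optimal mistake bound |
|---|---|
| $m\le 1/(k\delta)^2$ | $km\ln\big(1+1/(k\delta\sqrt m)\big)$ |
| $1/(k\delta)^2\le m\le 1/\delta^2$ | $\sqrt m/\delta$ |
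| $m\ge 1/\delta^2$ | $\ln(1+\delta\sqrt m)/\delta^2$ |

The upper bounds hold for all parameters. The lower bounds assume that $\delta$ is below an absolute constant and that $m$ is at least a constant times $\ln\min(k,1/\delta)$. They apply to randomized learners with unlimited computation.

The bound of Committee is therefore optimal when, for example, $m\ge\max(k,\delta^{-3})$. Elsewhere it can be off by a polynomial factor. When $m=k=1/\delta$, it has order $\delta^{-2}\ln(1/\delta)$, while the optimum has order $\delta^{-3/2}$. The table also shows that the number of classes matters even when $\delta$ is fixed. The optimum grows almost linearly in $k$ until $k$ reaches $1/(\delta\sqrt m)$, and then it stops growing.

The reason is that each class can be charged separately. Scale the target to have margin one. A class of total weight $s$ costs about $s^2$ mistakes, up to a logarithm, while $s\le\sqrt m$. Beyond that point its cost grows only logarithmically. An adversary does best by dividing its weight among classes of weight about $\sqrt m$, if it has enough weight and enough classes.

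Section 3 gives a new algorithm for sub-experts, which we call Assembly. Section 4 applies it to attributes, and section 5 proves the lower bounds.

## 2 Previous work

Several standard methods improve on the bound of [Mes99] in part of the range. The $p$-norm algorithms [GLS01] give $O(\ln(m)/\delta^2)$. The group norm methods of [KST12] replace $1/\delta^2$ with $\sum_j s_j^2$, where $s_j$ is the weight of class $j$ at margin one. Cutting plane learners [MT94] give $km$ times a logarithm. When $m=k=1/\delta$, the worst case of each of these bounds has order at least $\delta^{-2}$.

The closest work on the upper bound comes from optimization. The preprint [MBGM26], which we cite from memory and do not use, obtains a rate of $\tilde O(1/T)$ for Euclidean-Lipschitz convex functions on the $\ell_1$ ball. This is the counterpart of an $\tilde O(R/\delta)$ mistake bound for instances of Euclidean length $R$, so we do not claim that exponent as new. Theorem 1 gives $80R/\delta$ with no logarithmic factors, along with the refinements needed for the first and last rows of the table. The main contribution of this paper is the exact order for linear machines, both class by class and in all three parameters.

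Lower bounds of order $km$ are known through the Natarajan dimension [DSBS15, LL26]. Like ours, these constructions make a chosen pair of classes beat all the others, but they do not control the margin. Our two-class building block uses Kashin's theorem [Kas77], and its many-attribute case is a shattering estimate of the kind found in [MS04]. We include proofs because we need bounds on the individual weights.

Assembly also has familiar parts. Comparing an exponentially weighted distribution with a random perturbation of the target is the method of [LS02, KN04]. The prediction scheme uses the maximal lotteries of [Fis84]. The efficient version follows the sampled centroid method of [BV04].

## 3 Algorithm

Committee keeps one weight vector. Assembly keeps a probability distribution $P$ over weight vectors $w\in\mathbb R^n$, starting from a prior $P_0$. We describe its parts first and then give the code.

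### 3.1 Prediction scheme

There are $n$ sub-experts and $k\ge2$ classes. An instance consists of vectors $x^1,\dots,x^k\in[0,1]^n$, where $x_i^j$ is the support that sub-expert $i$ gives to class $j$. The vote of $w$ for class $j$ is $w\cdot x^j$.

Assembly predicts from a set $S$ of active classes. Until section 4.3, all classes are active. For $j,l\in S$, let

$$B_{jl}=P\{w: w\cdot x^j\ge w\cdot x^l\}.$$

Call a distribution $p$ on $S$ *safe* if

$$\sum_{j\ne l}p_jB_{jl}\ge\frac{1-p_l}{3}\qquad\text{for every } l\in S.$$

A safe distribution exists whenever $S$ is nonempty. The game with the skew-symmetric matrix $B-B^{\mathsf T}$ has value zero, so some $p$ satisfies $\sum_jp_j(B_{jl}-B_{lj})\ge0$ for all $l$. Since $B_{jl}+B_{lj}\ge1$, this $p$ has $\sum_{j\ne l}p_jB_{jl}\ge(1-p_l)/2$. Assembly chooses a safe $p$ and predicts a class of largest probability.

### 3.2 Target function

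A target $\mu\in\mathbb R^n$ has margin $\delta$ if $\mu\cdot(x^\rho-x^j)\ge\delta$ on every trial, where $\rho$ is the correct label and $j$ is any other class. Our upper bounds allow negative weights. We will usually work with $\nu=\mu/\delta$, which has margin one.

### 3.3 Updates

Suppose Assembly makes a mistake and $\rho\in S$. Then $p_\rho<1$, and $q_j=p_j/(1-p_\rho)$ is a distribution on the active classes other than $\rho$. Define the loss

$$\ell(w)=\sum_{j\ne\rho}q_j\max\big(0,\;1-w\cdot(x^\rho-x^j)\big).$$

Assembly multiplies $P$ by $e^{-\ell(w)}$ and normalizes. The loss is an average over the wrong classes and not a maximum. A perturbed target therefore only has to do well against one class at a time, which keeps $k$ out of the analysis.

### 3.4 Assembly code

**Initialization**

- Set $P:=P_0$ and choose the initial set $S$.

**Trials**

- **Instance** Receive $(x^1,\dots,x^k)$.
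- **Prediction** Choose a safe $p$ and predict a class $\lambda$ that maximizes $p_\lambda$. If $S$ is empty, predict any class.
- **Update** Receive $\rho$. If $\rho\notin S$, add it to $S$. Otherwise, if $\lambda\ne\rho$, multiply $P$ by $e^{-\ell}$ and normalize.

### 3.5 Mistake bound

We write $\mathrm{KL}$ for relative entropy, and we use the word update only for a change to $P$.

**Lemma 1** *Let $Q$ be a distribution on $\mathbb R^n$. Suppose that on every update, and for every active $j\ne\rho$, the variable $w\cdot(x^\rho-x^j)$ has mean at least $1$ and variance at most $1/25$ under $Q$. Then Assembly makes at most $8\,\mathrm{KL}(Q\|P_0)$ updates.*

**Proof**: Fix an update. Let $X_j=w\cdot(x^\rho-x^j)$ and $h_j=\max(0,1-X_j)$. Under $P$ we have $h_j\ge1$ with probability $B_{j\rho}$. By convexity and the safety of $p$,

$$\mathbb E_Pe^{-\ell}\le\sum_jq_j\,\mathbb E_Pe^{-h_j}\le1-(1-e^{-1})\sum_jq_jB_{j\rho}\le1-\frac{1-e^{-1}}3<e^{-0.23}.$$

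These normalizing constants multiply. After $U$ updates with losses $\ell_1,\dots,\ell_U$,

$$\ln\mathbb E_{P_0}e^{-\sum_t\ell_t}\le-0.23\,U.$$

Under $Q$ we have $h_j\le\max(0,\mathbb EX_j-X_j)$. The expectation of the right side is $\frac12\mathbb E|X_j-\mathbb EX_j|\le1/10$. Hence $\mathbb E_Q\ell_t\le1/10$ for every $t$. A change of measure and Jensen's inequality give

$$\ln\mathbb E_{P_0}e^{-\sum_t\ell_t}\ge-\mathbb E_Q\sum_t\ell_t-\mathrm{KL}(Q\|P_0)\ge-0.1\,U-\mathrm{KL}(Q\|P_0).$$

Therefore $0.13\,U\le\mathrm{KL}(Q\|P_0)$. $\square$

We use two priors, each with parameters $s,R>0$ and independent coordinates.

- The *Laplace prior* gives $w_i$ the density $e^{-|w_i|/\beta}/(2\beta)$, where $\beta=\sigma+s/n$ and $\sigma=1/(10R)$.
- The *grid prior* sets $w_i=\tau g_i$, where $\tau=1/(100s)$. The integer $g_i$ has probability proportional to $e^{-\kappa|g_i|}$, where $\kappa=2\ln(1+R/s)$.

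**Lemma 2** *Let $\|\nu\|_1\le s$. For either prior $P_0$, there is a distribution $Q$ with mean $\nu$ such that $\mathrm{Var}_Q(w\cdot y)\le1/50$ for all $y\in[-1,1]^n$ with $\|y\|_2\le R$. It satisfies*

$$\mathrm{KL}(Q\|P_0)\le\begin{cases}n\ln(1+10sR/n)&\text{for the Laplace prior,}\\ 200s^2\ln(1+R/s)&\text{for the grid prior.}\end{cases}$$

**Proof**: For the Laplace prior, add independent Laplace noise of scale $\sigma$ to each coordinate of $\nu$. The variance of $w\cdot y$ is $2\sigma^2\|y\|_2^2\le1/50$. Since $\mathbb E_Q\|w\|_1\le s+n\sigma=n\beta$,

$$\mathrm{KL}(Q\|P_0)=n\ln\frac\beta\sigma-n+\frac{\mathbb E_Q\|w\|_1}{\beta}\le n\ln\frac\beta\sigma=n\ln\Big(1+\frac{10sR}n\Big).$$

For the grid prior, round each $\nu_i/\tau$ to an adjacent integer $r_i$, independently and without bias. Then $\mathbb E|r_i|=|\nu_i|/\tau$ and $\mathrm{Var}\,r_i\le|\nu_i|/\tau$. Let $Q$ be the law of $\tau(r+g)$, where $g$ is independent of $r$ and distributed as in the prior. We have

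$$\mathrm{Var}\,g_i=\frac2{(e^{\kappa/2}-e^{-\kappa/2})^2}\le\frac{2s^2}{R^2}.$$

The variance of $w\cdot y$ is therefore at most $\tau s+2\tau^2s^2<1/50$. For fixed $r$, the likelihood ratio of $r+g$ to $g$ is at most $e^{\kappa\|r\|_1}$. By convexity of relative entropy,

$$\mathrm{KL}(Q\|P_0)\le\kappa\,\mathbb E\|r\|_1\le\kappa s/\tau=200s^2\ln(1+R/s).\qquad\square$$

**Theorem 1** *Suppose the target has $\|\mu\|_1\le1$ and margin $\delta$, and $\|x^j-x^l\|_2\le R$ for all trials and classes. Set $s=1/\delta$ and make all classes active. With the Laplace prior, Assembly makes at most*

$$8n\ln\Big(1+\frac{10R}{n\delta}\Big)\le\frac{80R}\delta$$

*mistakes. With the grid prior, it makes at most $1600\ln(1+R\delta)/\delta^2$ mistakes.*

**Proof**: Every mistake is an update. Apply Lemma 2 to $\nu=\mu/\delta$, and use the resulting $Q$ in Lemma 1. $\square$

### 3.6 Running time

With the Laplace prior, Assembly can predict from a single weight vector, as Committee does. We use two published facts.

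1. A nonconstant real log-concave variable is at least its mean with probability at least $1/e$. Its density is at most the reciprocal of its standard deviation [LV07].
2. Let $V$ be a convex $K$-Lipschitz function on $[-K,K]^n$, given by an evaluation oracle. One can sample within total variation $\epsilon$ of the density proportional to $e^{-V}$ in time polynomial in $n$, $K$ and $1/\epsilon$ [AK91, LV07].

**Lemma 3** *A randomized version of Assembly meets the Laplace bound of Theorem 1 with probability at least $1-\epsilon$. The number of arithmetic operations per trial is polynomial in $n$, $k$, $1/\delta$ and $1/\epsilon$.*

**Proof**: The losses are convex, so $P$ is always log-concave, as is every linear function of $w$. Let $\bar w$ and $\Sigma$ be the mean and covariance of $P$. Call $\hat w$ *accurate* if $\|\Sigma^{-1/2}(\hat w-\bar w)\|_2\le1/30$.

Suppose $\hat w$ is accurate and $\lambda$ maximizes $\hat w\cdot x^\lambda$. For each $l$, the mean of $w\cdot(x^\lambda-x^l)$ is at least $-1/30$ times its standard deviation. By the first fact, $B_{\lambda l}\ge1/e-1/30>1/3$. (If $x^\lambda=x^l$, then $B_{\lambda l}=1$.) The point mass on $\lambda$ is therefore safe.

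By Markov's inequality, the average of $N$ independent samples from $P$ is accurate except with probability $900n/N$. We compute such an average at the start and after each update. If the first $\lfloor80R/\delta\rfloor+1$ averages are accurate, Theorem 1 applies and no more are needed. A polynomial $N$ and an inverse polynomial sampling error therefore suffice.

It remains to produce the samples. We may assume $\delta\le R\le\sqrt n$. After $U\le80R/\delta$ updates, $P$ has density proportional to $e^{-V}$, where $V(w)=\|w\|_1/\beta+\sum_t\ell_t(w)$ has a polynomial Lipschitz constant. Since $0\le\ell_t\le1+\|w\|_1$, Jensen's inequality shows that $P\le e^{U(1+n\beta)}P_0$. The mass outside $[-K,K]^n$ is thus at most $ne^{U(1+n\beta)-K/\beta}$, which is small enough for a polynomial $K$. The second fact now applies. $\square$

## 4 Linear machines

We now apply Assembly to attributes. The transformation of [Mes99] creates $mk$ sub-experts, but only $2m$ of them take part in a comparison between two classes. Theorem 1 can exploit this.

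### 4.1 Attribute target

An instance is a vector $z\in[0,1]^m$ whose last coordinate is the constant $1$. A linear machine has a weight vector $\mu^j\in\mathbb R^m$ for each class, and its vote for class $j$ is $\mu^j\cdot z$. Call the machine *normalized* if its $mk$ weights are nonnegative and sum to one. These are the targets in Theorem 2 of [Mes99].

Let $G(D,A)=D\ln(1+A/D)$. This function increases in both arguments, is concave in $A$, and satisfies $G(D,A)\le A$ and $G(cD,cA)=cG(D,A)$. Define

$$F(m,k,\delta)=G\big(\min(km,\delta^{-2}),\ \sqrt m/\delta\big).$$

This is the formula in the abstract. We also define the cost of one class of weight $s\ge1$:

$$\phi(s)=G\big(\min(m,s^2),\ s\sqrt m\big)=\begin{cases}s^2\ln(1+\sqrt m/s)&\text{if }s\le\sqrt m,\\ m\ln(1+s/\sqrt m)&\text{if }s\ge\sqrt m.\end{cases}$$

The properties of $G$ show that $\phi$ is increasing, that $\phi(s)\ge\ln(1+s)$, and that $\phi(cs)\le c^2\phi(s)$ for $c\ge1$.

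### 4.2 Transforming the attributes

Arrange the $n=mk$ sub-experts in $k$ blocks. Let $x^j$ equal $z$ in block $j$ and zero elsewhere. Theorem 1 applies with $R=\sqrt{2m}$, and the better of its two priors gives $O(F(m,k,\delta))$ mistakes on normalized targets.

If $m\le1/\delta^2$, then

$$G(\delta^{-2},\sqrt m/\delta)\ge(\ln2)\sqrt m/\delta\ge(\ln2)\,G(km,\sqrt m/\delta).$$

In this range the Laplace prior alone gives $O(F)$. By Lemma 3, the first two rows of the table in section 1 are achieved in randomized polynomial time when $\delta$ is known.

### 4.3 Charging each class separately

A prior that mixes scales gives a finer bound and removes the need to know $\delta$. Let $P_s$ be the prior on $\mathbb R^m$ with parameters $s$ and $R=\sqrt m$. We take the Laplace prior if $s\ge\sqrt m$ and the grid prior otherwise. Draw the $k$ blocks independently from

$$P^*=\sum_{l\ge0}2^{-l-1}P_{2^l},$$

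and start Assembly with no active classes.

**Theorem 2** *Suppose the trials agree with a linear machine $\nu$ of margin one, whose weights may be negative. Let $J$ be the set of labels that occur, and let $s_j=\max(1,\|\nu^j\|_1)$. This version of Assembly makes $O\big(\sum_{j\in J}\phi(s_j)\big)$ mistakes. In particular, it makes $O(F(m,k,\delta))$ mistakes on every normalized target of margin $\delta$.*

**Proof**: For $j\in J$, let $2^l$ be the least power of two that is at least $s_j$. Lemma 2 gives a distribution $Q_j$ with mean $\nu^j$ and

$$\mathrm{KL}(Q_j\|P_{2^l})\le200\,\phi(2^l)\le800\,\phi(s_j).$$

Replacing $P_{2^l}$ with $P^*$ adds at most $(l+1)\ln2\le\ln(4s_j)\le2\phi(s_j)$. For $j\notin J$, take $Q_j=P^*$, which costs nothing. Let $Q$ be the product of the $Q_j$.

An update involves only classes in $J$. For two such classes, $w^\rho\cdot z-w^j\cdot z$ has mean at least one and variance at most $2/50$. Lemma 1 therefore bounds the updates by $O(\sum_{j\in J}\phi(s_j))$. At most $|J|$ mistakes are not updates, and these are absorbed because $\phi(s_j)\ge\ln2$.

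Now let $\nu=\mu/\delta$ with $\mu$ normalized. All votes are nonnegative, so each class in $J$ has a vote of at least one on some trial. Hence $s_j=\|\nu^j\|_1$ for $j\in J$, and $\sum_{j\in J}s_j\le1/\delta$. Concavity gives

$$\sum_{j\in J}\phi(s_j)\le\sum_{j\in J}G(m,s_j\sqrt m)\le G(km,\sqrt m/\delta).$$

We also have

$$\sum_{j\in J}\phi(s_j)\le\sum_{j\in J}s_j\,G(s_j,\sqrt m)\le\delta^{-1}G(\delta^{-1},\sqrt m)=G(\delta^{-2},\sqrt m/\delta).$$

The smaller of the two right sides is $F$. $\square$

### 4.4 Hybrid problems

In [Mes99] it is suggested that attributes be combined with sub-experts, and that sub-experts be broken into further attributes. Suppose there are $m$ attributes and $n$ sub-experts that predict distributions. Breaking up every sub-expert creates $nk$ attributes whose squares sum to at most $n$. The transformed problem has $n+nk^2+mk$ sub-experts, but we can take $R^2=3n+2m$. If its target has total weight one and margin $\delta$, Theorem 1 gives at most $80\sqrt{3n+2m}/\delta$ mistakes for any number of classes.

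## 5 Lower bounds

We use mistake trees [Lit88]. A mistake tree is a complete binary tree with an instance at each internal node and different labels on the two edges leaving it. Every path from the root to a leaf must agree with some allowed target.

A tree of depth $T$ forces $T$ mistakes from a deterministic learner. On a uniformly random path, any learner errs with probability at least $1/2$ on each trial. Some fixed path therefore forces $T/2$ expected mistakes from a randomized learner.

### 5.1 Two classes

It is easier to start with signed attributes. A *sign tree of weight $W$* has instances $y\in[-1,1]^N$ and edge labels $\pm1$. For every path, there must be a vector $v$ with $\|v\|_1\le W$ such that each label on the path, multiplied by $v\cdot y$, is at least one.

We need the following form of Kashin's theorem. The proof is standard.

**Lemma 4** *For every $d\ge1$ there is a $d\times64d$ sign matrix $H$ such that every $t\in[-1,1]^d$ equals $Hv$ for some $v$ with $\|v\|_\infty\le1/(16\sqrt d)$.*

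**Proof**: Let $N=64d$, and choose the columns $\xi_1,\dots,\xi_N$ independently and uniformly. For a unit vector $a$, the variable $a\cdot\xi_1$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|a\cdot\xi_1|\ge1/\sqrt3$. With independent random signs $\epsilon_r$, symmetrization and the contraction principle [LT91] give

$$\mathbb E\sup_{\|a\|_2=1}\Big(\mathbb E|a\cdot\xi_1|-\frac1N\sum_r|a\cdot\xi_r|\Big)\le\frac2N\,\mathbb E\Big\|\sum_r\epsilon_r\xi_r\Big\|_2\le2\sqrt{d/N}=\frac14.$$

So some $H$ has $\frac1N\sum_r|a\cdot\xi_r|\ge1/4$ for all unit $a$. The left side is the support function of the convex set $\{Hv:\|v\|_\infty\le1/N\}$. This set therefore contains the Euclidean ball of radius $1/4$. Since $\|t\|_2\le\sqrt d$, scaling by $4\sqrt d$ finishes the proof. $\square$

**Lemma 5** *Let $m\ge256$ and $W\ge23$. There is a sign tree of weight $W$ and depth $\Omega(\phi(W))$ on $\lfloor m/4\rfloor+1$ coordinates. If $W\ge\sqrt m$, there is also a single vector $E$ with $\|E\|_1\le W$ such that the vector $v$ of every path has $|v_i|\le E_i$ for all $i$.*

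**Proof**: First suppose $W\ge\sqrt m$. Let $d=\lfloor m/256\rfloor$ and $b=\lfloor\log_2(2W/\sqrt m)\rfloor$. Both are at least one. Take $H$ from Lemma 4, with rows $H_i$.

For each $i\le d$ in turn, the tree performs a binary search for one of the $2^b$ odd integers $t_i$ with $|t_i|<2^b$. To compare $t_i$ with an even threshold $\theta$, it uses the instance $y=(H_i,\theta/2^b)$. At a leaf, choose $v'$ with $Hv'=t$ and $\|v'\|_\infty\le2^b/(16\sqrt d)$, and let $v=(v',-2^b)$. Then $v\cdot y=t_i-\theta$ is an odd integer of the correct sign.

The bounds on the coordinates of $v$ do not depend on the path, and they sum to $(4\sqrt d+1)2^b\le W$. The depth is $db=\Omega(m\ln(1+W/\sqrt m))$.

Now suppose $W<\sqrt m$. Let $d=\lfloor W^2/512\rfloor$ and $b=\lfloor\log_2(2m/W^2)\rfloor$. Again both are at least one, and we take $H$ from Lemma 4. Use one coordinate for each pair $(r,u)$ with $r\le64d$ and $u\in\{\pm1\}^b$. There are $64d\,2^b\le m/4$ pairs. Every path presents the same $db$ instances,

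$$y^{(i,l)}_{r,u}=H_{ir}u_l\qquad(i\le d,\ l\le b).$$

Given labels $t_{il}\in\{\pm1\}$, Lemma 4 provides vectors $v^{(l)}$ with $H_i\cdot v^{(l)}=t_{il}$ and $\|v^{(l)}\|_\infty\le1/(16\sqrt d)$. Set

$$v_{r,u}=\frac1{16\sqrt d}\prod_{l=1}^b\frac{1+16\sqrt d\,v^{(l)}_ru_l}2.$$

For each $r$, the product is a probability distribution on $u$. It follows that $\|v\|_1=4\sqrt d\le W$ and $\sum_uv_{r,u}u_l=v_r^{(l)}$. Hence $v\cdot y^{(i,l)}=t_{il}$. The depth is $db=\Omega(W^2\ln(1+\sqrt m/W))$.

In both cases, pad the instances with zeros. $\square$

### 5.2 Combining the classes

We let each class play its own sign tree against a default class. All the trees use the same attributes. A separate group of address attributes shows which tree is being played. For the rest of the paper, $C=2000$.

**Theorem 3** *Let $k\ge2$, $m\ge C\ln k$ and $s_1,\dots,s_k\ge C$. For linear machines with signed weights, margin one and $\|\nu^j\|_1\le s_j$, the optimal mistake bound is $\Theta\big(\sum_{j=1}^k\phi(s_j)\big)$. This holds for both deterministic and randomized learners.*

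**Proof**: Theorem 2 gives the upper bound. For the lower bound, order the classes so that $s_k$ is smallest. Class $k$ is the default and has all weights zero. For $j<k$, take a tree from Lemma 5 of weight $W_j=s_j/19$.

Let $L=\lfloor m/2\rfloor$. Choose addresses $c_1,\dots,c_{k-1}\in\{\pm1\}^L$ with $c_j\cdot c_l\le L/2$ for $j\ne l$. This can be done greedily. By Hoeffding's inequality each address excludes at most an $e^{-L/8}$ fraction of the strings, and $k\le e^{L/8}$.

Play the trees one after another. In tree $j$, replace the instance $y$ with $(y,c_j)$, the label $+1$ with class $j$, and the label $-1$ with the default. A complete path determines a vector $v_j$ for each tree. Give class $j$ the vote

$$\zeta(j)=v_j\cdot y+4W_j\Big(\frac{c_j\cdot c}L-1\Big)$$

on the instance $(y,c)$. During tree $j$ we have $\zeta(j)=v_j\cdot y$ and $\zeta(k)=0$. Every other class $l$ has $\zeta(l)\le W_l-2W_l\le-1$. The correct class therefore wins by at least one.

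To obtain attributes in $[0,1]$, write each signed coordinate as $2z_i-1$. Together with the constant, this uses at most $m$ attributes. The nonconstant weights of class $j$ then have total absolute value at most $10W_j$, and its constant weight has absolute value at most $9W_j$. So $\|\nu^j\|_1\le19W_j=s_j$.

The combined tree has depth $\sum_{j<k}\Omega(\phi(s_j/19))$. Since $s_k$ is smallest, this is $\Omega(\sum_{j\le k}\phi(s_j))$. $\square$

### 5.3 Removing negative weights

Negative weights can be removed by adding one common function to all the votes [Mes99]. In general this may multiply the total weight by a factor of order $k$, which would ruin the lower bound. The vector $E$ in Lemma 5 lets us do it at a constant cost.

**Theorem 4** *Let $k\ge2$, $\delta\le1/C$ and $m\ge C\ln\min(k,1/\delta)$. For normalized linear machines of margin $\delta$, the optimal mistake bound is $\Theta(F(m,k,\delta))$. This holds for both deterministic and randomized learners.*

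**Proof**: Theorem 2 gives the upper bound. For the lower bound, let

$$u=\frac1{57\delta},\qquad h=\max\Big(1,\ \min\big(k-1,\lfloor u/\sqrt m\rfloor\big)\Big),\qquad W=\frac uh.$$

If $h=1$ then $W=u\ge23$. If $h\ge2$ then $W\ge\sqrt m\ge23$. Use the construction of Theorem 3 with $h$ trees of weight $W$ and one default class. There are enough addresses because $h\le\min(k,1/\delta)$. The depth is $\Omega(h\phi(W))$.

Fix a path with target $\nu$, and let $a_i=\max_j|\nu_i^j|$. We claim that $\sum_ia_i\le19W$. This is immediate if $h=1$. If $h\ge2$, the tree attributes contribute at most $2\|E\|_1\le2W$. Each of the $L$ address attributes contributes $8W/L$, and the constant contributes at most $9W$. This proves the claim.

Add $a\cdot z$ to the votes of the $h+1$ classes in use, and give the remaining classes weight zero. All weights are now nonnegative. The correct class still beats every other class in use by at least one. Those classes have nonnegative votes, so it also beats the unused classes by at least one. The total weight is at most

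$$19Wh+19W(h+1)\le57hW=1/\delta.$$

Dividing by the total weight gives a normalized target of margin $\delta$.

It remains to compare $h\phi(W)$ with $F$. There are three cases.

- If $u<\sqrt m$, then $h=1$ and $\phi(W)=u^2\ln(1+\sqrt m/u)=\Omega(G(\delta^{-2},\sqrt m/\delta))$.
- If $u\ge\sqrt m$ and $h=\lfloor u/\sqrt m\rfloor$, then $h\phi(W)\ge hm\ln2=\Omega(\sqrt m/\delta)$.
- If $u\ge\sqrt m$ and $h=k-1$, then $h\phi(W)=G(hm,u\sqrt m)=\Omega(G(km,\sqrt m/\delta))$.

Each of the three expressions inside $\Omega$ is at least $F$. $\square$

## 6 Conclusion

We have found the optimal mistake bound for the linear machine problem of [Mes99], up to absolute constants, when the margin is below a constant and there are at least logarithmically many attributes. In this range, the cost of a machine with a signed weight budget for each class is the sum of the costs of its classes. For normalized targets, the worst division of the weight gives the table in section 1. The bound of Committee is optimal when there are very many attributes, and it can be improved by a polynomial factor when there are fewer.

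Three questions remain open. We have not determined the optimum when $m$ is much smaller than $\ln\min(k,1/\delta)$, where our addresses no longer fit. We have no polynomial time implementation for the grid prior, or for the mixed prior of Theorem 2. Finally, our constants are far larger than the constant $2$ of Committee, and it would be useful to know how small they can be made.

## References

[AK91] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. In *STOC-91*, 1991.

[BV04] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 51(4), 2004.

[DSBS15] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 16, 2015.

[Fis84] P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 51(4), 1984.

[GLS01] A. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43(3), 2001.

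[Kas77] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 1977.

[KN04] S. Kakade and A. Ng. Online bounds for Bayesian algorithms. In *NIPS 17*, 2004.

[KST12] S. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 13, 2012.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[LL26] J. Liu and B. Li. Exact Natarajan dimension of homogeneous multiclass linear predictors. arXiv:2611.12058, 2026.

[LS02] J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In *NIPS 15*, 2002.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[LV07] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30(3), 2007.

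[MBGM26] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. Preprint, 2026. Cited from memory.

[Mes99] C. Mesterharm. A multi-class linear learning algorithm related to Winnow. In *NIPS 12*, pages 519–525, 1999.

[MS04] S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. *Annals of Probability*, 32, 2004.

[MT94] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1. MIT Press, 1994.
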